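# Deciding completeness of flexible coSLD resolution for tree-shaped programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible coSLD resolution, the operational semantics of logic programs with coclauses, finds only proofs that use finitely many different atoms. It can therefore miss true atoms, even when their arguments are rational terms. We show that one can decide whether this happens for a given program, provided the signature is finite and the program is *tree-shaped*: in each clause and coclause, the atoms joined at their variables form a forest. The problem is EXPTIME-complete, and a missed atom can be computed when there is one. Tree automata cannot in general recognize the atoms that resolution proves. We show that the hardest inputs nevertheless lie among the finite terms built over a computable finite set of rational terms, and that on these resolution does behave as a tree automaton. We also compile every tree-shaped program into one for which resolution is complete, and show that one cycle in one clause makes completeness on a given predicate undecidable.

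## 1 Introduction

Resolution for coinductive logic programs closes a branch when a goal recurs, so it misses true atoms that need infinitely many different subgoals (Ancona and Dovier 2015). It can be hard to tell whether a given program has this defect.

Figure 1 defines three predicates on terms built from a constant $z$ and a binary symbol $f$. It is a program with *coclauses*, written with $\Leftarrow$, in the sense of Dagnino, Ancona and Zucca (2020).

$$
\begin{array}{lll}
p(X)\leftarrow p(f(X,Y)).\qquad & q(X)\leftarrow q(f(X,Y)).\qquad & r(X)\leftarrow r(f(X,Y)).\\
p(X)\Leftarrow & q(X)\leftarrow q(f(Y,X)). & r(X)\leftarrow r(f(Y,X)).\\
& q(X)\Leftarrow & r(z)\Leftarrow\\
&& r(f(X,Y))\Leftarrow r(X),\ r(Y).
\end{array}
$$

*Figure 1. The atoms $p(z)$, $q(z)$ and $r(z)$ are all true, but resolution proves only $q(z)$.*

An atom is true if it has a possibly infinite proof from the clauses in which every atom also has a finite proof from clauses and coclauses together. Thus $p$ and $q$ hold of all terms, and $r$ of all finite terms. Dagnino et al. showed that their *flexible coSLD resolution* succeeds exactly when there is such a proof with finitely many different atoms.

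For $q$ nothing is lost. Given $t$, let $u=f(t,u)$. Then $q(t)$ follows from $q(u)$, and $q(u)$ follows from itself. For $p$, a finite set of atoms proving $p(z)$ would carry an injective map $t\mapsto f(t,\cdot)$ that misses $z$, which is impossible. The clauses for $r$ are those for $q$, but the coclauses exclude $u$. Here resolution proves nothing, because a largest finite term would need a larger one.

The theorem of Dagnino et al. thus leaves the programmer with a question: is resolution complete for the declarative semantics of *this* program? We answer it for *tree-shaped* programs over a finite signature, where the atoms of each clause or coclause, joined at their variables, form a forest. Such programs may build larger terms, guess arguments and constrain one variable by several atoms. Our results are as follows.

- For tree-shaped programs, deciding whether every true rational atom is proved is EXPTIME-complete. Completeness with respect to any regular specification is also decidable.
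- Every tree-shaped program can be compiled into one, with auxiliary predicates, that has the same true atoms and for which resolution is complete.
- If a single clause may contain a single cycle, completeness on a given predicate is undecidable.

Completeness says that for every true rational atom there exists a finite set of atoms proving it. Deciding the inner existence question is therefore not enough. Nor can we compare two tree automata, since the atoms proved by resolution need not be recognized by one. Our main technical result, Theorem 5.5, handles the outer quantifier. It replaces any rational input by a declaratively equivalent one that is at least as hard for resolution and has all its cycles in a fixed finite set.

Section 2 recalls programs with coclauses, Section 3 introduces tree-shaped programs and their automata, and Section 4 gives examples. The results are in Section 5, and Section 6 discusses related work. Two auxiliary propositions are proved in the Appendix.

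## 2 Logic programs with coclauses

**Terms and atoms.** We fix a finite signature with at least one function symbol. It is part of the input of every decision problem, with arities in unary. Ground terms and atoms are possibly infinite trees, whereas clauses are finite. A ground term or atom is *rational* if it has finitely many different subterms. It is *cyclic* if it occurs in itself at a position other than the root. Atoms are never cyclic.

**Declarative semantics.** A *program with coclauses* is a pair $\langle P,P_{co}\rangle$ of finite sets of definite clauses. Let $\mathit{Ind}$ be the set of ground atoms with a finite proof in $P\cup P_{co}$. A *comodel* is a set $M$ of ground atoms, each of which is the head of a ground instance of a clause of $P$ with body in $M$. Define

$$\mathit{FlexCo}=\bigcup\{M\subseteq \mathit{Ind}\mid M\text{ a comodel}\},\qquad \mathit{FlexReg}=\bigcup\{M\subseteq \mathit{Ind}\mid M\text{ a finite comodel}\}.$$

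**Operational semantics.** A goal consists of finitely many atoms and equations. An *answer* is a ground solution of the equations, defined on the variables of the goal. It is *correct* if it sends the atoms into $\mathit{FlexCo}$. Resolution outputs finite sets of equations, and we call an answer *computed* if it extends to a solution of some output. We use resolution only through the following result.

**Theorem 2.1** (Dagnino et al. 2020, Theorems 6.2 and 6.3). *An answer is computed if and only if it sends the atoms of the goal into $\mathit{FlexReg}$.*

**Definition 2.1.** Resolution is *complete on* a set $\Pi$ of predicates if, for every goal with predicates in $\Pi$, every correct answer with rational values is computed.

The restriction to rational values is the natural one: without it, even the usual definition of streams of bits is incomplete. Every rational term is the unique solution of a finite set of equations. By Theorem 2.1, completeness on $\Pi$ therefore means that no rational atom with predicate in $\Pi$ lies in $\mathit{FlexCo}\setminus\mathit{FlexReg}$.

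## 3 Tree-shaped programs

**Definition 3.1.** The *graph* of a clause has one vertex for each variable and one for each occurrence of a function or predicate symbol. Each occurrence is joined to its $i$-th argument by an edge labelled $i$. The clause is *tree-shaped* if this undirected graph is a forest, where two parallel edges count as a cycle. A program is tree-shaped if all its clauses and coclauses are.

Figure 1 is tree-shaped. The definition excludes a variable repeated within an atom, and two atoms sharing two variables. In particular, it excludes the usual clauses for concatenation.

A tree-shaped clause can be matched one edge at a time. We describe this by automata that move both to subterms and to superterms.

**Automata.** A *term graph* is a set of nodes labelled by function or predicate symbols. A node with an $n$-ary label has a sequence of $n$ children, all labelled by function symbols. The *value* of a node is its unfolding. The ground terms and atoms themselves form a term graph $H$.

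An *automaton* $\mathcal A$ has a finite set $Q$ of states, some of which are *inductive*. Each state has finitely many *alternatives*. An alternative consists of an optional symbol test and a finite set of *requirements* $(d,q')$, where $q'$ is a state and $d$ a direction. From a node $x$, the directions lead to the following nodes:

- $\mathit{here}$: the node $x$;
- $\mathit{down}_i$: its $i$-th child;
- $\mathit{up}_i$: any node whose $i$-th child is $x$;
- $\mathit{any}$: any node.

Inductive states may require only inductive states.

A pair $(x,q)$ of a node and a state is *supported* by a set $R$ of such pairs if $q$ has an alternative such that $x$ passes the test and, for each requirement $(d,q')$, some $(y,q')\in R$ has $y$ in direction $d$ from $x$. We write $R(x)=\{q\mid(x,q)\in R\}$.

The set $R$ is a *run* if it supports all its pairs, and its inductive pairs can be ranked by natural numbers so that each is supported by pairs of smaller rank. The second condition says that each inductive pair has a finite derivation in $R$. Unions of runs are runs, and replacing nodes by their values turns any run into a run on $H$.

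**Definition 3.2.** For a ground term or atom $t$, let $\tau^\infty(t)$ be the set of states $q$ such that $(t,q)$ belongs to a run on $H$. Let $\tau(t)$ be the set of those for which it belongs to a finite run.

Clearly $\tau(t)\subseteq\tau^\infty(t)$. The two sets contain the same inductive states, because a finite derivation is a finite run.

**Proposition 3.1.** *From a tree-shaped program one can compute in polynomial time an automaton with a state $\mathit{co}$ such that, for every ground atom $A$,*
$$A\in\mathit{FlexCo}\iff \mathit{co}\in\tau^\infty(A),\qquad A\in\mathit{FlexReg}\iff \mathit{co}\in\tau(A).$$

**Proposition 3.2.** *Let an automaton have size $m$, including its signature.*

1. *For constants $h_1,\dots,h_n$, the set $\tau^\infty(f(h_1,\dots,h_n))$ can be computed in time $2^{\mathrm{poly}(m)}$.*
2. *For a rational $t$ with $s$ different subterms, $\tau(t)$ can be computed in time $(2^m s)^{\mathrm{poly}(m)}$.*

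Both are proved in the Appendix.

## 4 Examples

**Lists of digits.** Over a finite set of digits, the program of Dagnino et al. for the greatest element of a list is tree-shaped. For all digits $d,e$, with $d\vee e$ the larger one, take
$$\mathit{maxElem}([d],d)\leftarrow\qquad \mathit{maxElem}([d|L],d\vee e)\leftarrow \mathit{maxElem}(L,e)\qquad \mathit{maxElem}([d|L],d)\Leftarrow$$
Resolution is complete, since a proof mentions only digits and subterms of its root. The difficult programs are those that build terms.

**A counting threshold.** Take a constant $z$ and symbols $f_1,\dots,f_k$ of arity $n$, with $k,n\ge1$. Use the clauses
$$p(X)\leftarrow q_1(X),\dots,q_k(X),\qquad q_j(X_i)\leftarrow p(f_j(X_1,\dots,X_n))\quad(j\le k,\ i\le n),$$
and the cofacts $p(X)\Leftarrow$ and $q_j(X)\Leftarrow$. Every ground atom is true, but resolution is complete exactly when $n>k$.

If $n>k$, given $t$ put $u_j=f_j(u_1,\dots,u_k,t,\dots,t)$. The atoms on $t,u_1,\dots,u_k$ form a finite comodel. Conversely, suppose a finite comodel contains $p(z)$, and let $C$ be its set of arguments of $p$. Each member of $C$ is a child of $k$ different members, and $z$ has no children. Hence $k|C|\le n(|C|-1)$, so $n>k$.

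**Periodic streams.** Consider
$$\mathit{per}(W)\leftarrow \mathit{per}([0|W])\qquad \mathit{per}(W)\leftarrow \mathit{per}([1|W])\qquad \mathit{per}(W)\Leftarrow$$
In a finite comodel, choosing a premise for each atom gives an injective map, hence a permutation. So resolution proves $\mathit{per}(w)$ exactly for the purely periodic streams $w$.

The stream $10^k1(0^l1)^\omega$ is purely periodic if and only if $k=l$. Thus contexts distinguish infinitely many streams $(0^l1)^\omega$. A tree automaton has only finitely many sets of states from which a term can be accepted, so no tree automaton agrees with $\mathit{FlexReg}$ on rational atoms.

## 5 Deciding completeness

**Theorem 5.1** (Completeness is decidable). *Given a tree-shaped program and a set $\Pi$ of predicates, deciding whether resolution is complete on $\Pi$ is EXPTIME-complete. Hardness holds when $\Pi$ contains all predicates. If resolution is incomplete, a missed rational atom can be computed, as a finite term graph, in exponential time.*

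**Theorem 5.2** (Regular specifications). *Given a tree-shaped program and a parity tree automaton recognizing a set $L$ of ground atoms, it is decidable whether every rational atom of $L$ is in $\mathit{FlexReg}$.*

**Theorem 5.3** (Restoring completeness). *From a tree-shaped program one can compute in exponential time a tree-shaped program, with additional unary predicates, which has the same $\mathit{FlexCo}$ on the original predicates and for which resolution is complete on all predicates.*

**Theorem 5.4** (One cycle). *Completeness on a given predicate is undecidable for programs that are tree-shaped except for one fixed clause, whose graph has one cycle. This holds even if $\mathit{Ind}$ contains all atoms, as in ordinary coinductive logic programming.*

**Proof technique.** Fix the automaton $\mathcal A$ of Proposition 3.1. We first show that $\tau^\infty$ can be computed bottom-up, and that $\tau$ can too, except at cyclic terms. We then show that all but finitely many cyclic terms can be ignored.

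Let $f$ be an $n$-ary function or predicate symbol, and let $\bar\beta=\beta_1,\dots,\beta_n\subseteq Q$. The automaton $\mathcal A[\bar\beta]$ has fresh constants $h_1,\dots,h_n$. Each $q\in\beta_j$ gets an extra alternative, called an *assumption*, which tests for $h_j$ and has no requirements. Define
$$\delta_f(\bar\beta)=\tau(f(h_1,\dots,h_n)),\qquad \delta^\infty_f(\bar\beta)=\tau^\infty(f(h_1,\dots,h_n)),$$
both computed in $\mathcal A[\bar\beta]$. These maps are monotone, and $\delta_f(\bar\beta)\subseteq\delta_f^\infty(\bar\beta)$. By Proposition 3.2, their tables can be computed in exponential time. We abbreviate $X(t_1),\dots,X(t_n)$ to $X(\bar t)$.

**Lemma 5.1** (Gluing). *Let $X$ be a finite set of pairs on $H$. Suppose that for each $(u,q)\in X$, with $u=f(\bar t)$, either $q\in\tau(u)$, or $q$ is not inductive and $q\in\delta_f(X(\bar t))$. Then*
$$\delta_g(X(\bar s))\subseteq\tau(g(\bar s))\quad\text{for every ground term or atom }g(\bar s).$$
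*In particular $X(u)\subseteq\tau(u)$ for all $u$. The same holds for $\tau^\infty$ and $\delta^\infty$, with $X$ arbitrary.*

*Proof.* Let $q_0\in\delta_g(X(\bar s))$. Form the union of the following sets of pairs on $H$.

- For each $(u,q)\in X$ with $q\in\tau(u)$, take a finite run containing it.
- For each other $(f(\bar t),q)\in X$, take a finite run witnessing $q\in\delta_f(X(\bar t))$, and substitute $t_j$ for $h_j$ throughout.
- Do the same for $(g(\bar s),q_0)$.

Substitution preserves edges and all symbols other than the $h_j$. So a pair remains supported unless it was supported by an assumption. In that case it has become a pair of $X$. Every pair of $X$ is supported in the set chosen for it, where it comes from a node whose symbol is not an $h_j$.

An inductive pair has a finite derivation from inductive pairs of $X$. These fall under the first item, so they have finite derivations in the union. Hence the union is a finite run containing $(g(\bar s),q_0)$. For $\tau^\infty$, drop the finiteness conditions. ∎

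**Lemma 5.2** (Cutting). *Let $R$ be a run on $H$ containing $(u,q)$, where $u=f(\bar t)$.*

1. *We have $q\in\delta^\infty_f(R(\bar t))$. If $q$ is inductive, it suffices to keep in each $R(t_j)$ the inductive states ranked below $(u,q)$.*
2. *If $R$ is finite and $u$ is not cyclic, then $q\in\delta_f(R(\bar t))$.*

*Proof.* In both cases we keep $H$ and $R$ and add new nodes. The node $h_j$ receives the states and ranks of $t_j$, supported by assumptions. A *copy* of a node receives its symbol, states and ranks.

(1) Consider the upward paths $u=y_0,y_1,\dots,y_k$, where each $y_{l-1}$ is the child of $y_l$ at a specified position. Add a copy of $y_k$ for each such path. For $k=0$ its children are $h_1,\dots,h_n$. For $k>0$, its child at the last specified position is the copy for the shorter path, and its other children are the original ones.

Upward requirements are met by extending the path, and all other requirements are met as before. This gives a run in which $q$ holds at a node of value $f(h_1,\dots,h_n)$. If $q$ is inductive, keep only a rank-decreasing derivation of this pair.

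(2) Let $U$ consist of $u$ and all terms and atoms containing $u$. Add one copy of each member of $U$. The copy of $u$ has children $h_1,\dots,h_n$. For every other copy, a child in $U$ is replaced by its copy, and the remaining children are unchanged.

Only upward requirements need checking. A parent $y$ of a member of $U$ is in $U$. Moreover $y\ne u$, because $u$ is not cyclic. So the edge from $y$ is reproduced between the copies. The new run is finite. ∎

The two lemmas and monotonicity give, for $u=f(\bar t)$,
$$\tau^\infty(u)=\delta^\infty_f(\tau^\infty(\bar t)),\tag{1}$$
$$\tau(u)=\delta_f(\tau(\bar t))\quad\text{if $u$ is not cyclic.}\tag{2}$$
Indeed, Lemma 5.2 gives the inclusions from left to right. Lemma 5.1, applied to the pairs that hold at $t_1,\dots,t_n$, gives the converse inclusions.

By (1), equality of $\tau^\infty$ is a congruence of finite index on ground terms.

**Definition 5.1.** Let $\approx$ be a congruence of finite index on ground terms. A *base* for $\approx$ is a finite set $B$ of terms, closed under subterms, which contains the member of each singleton class and at least two members of every other class. We write $\mathit{Fin}(B)$ for the closure of $B$ under the function symbols.

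**Lemma 5.3** (Computing a base). *The classes of equality of $\tau^\infty$ are effectively regular tree languages. A base for this congruence, with the values of $\tau^\infty$ on it, can be computed in exponential time.*

*Proof.* Let $\mathcal B$ be the following one-way alternating tree automaton with states $Q$. In state $q$ at symbol $f$, it chooses $\bar\beta$ with $q\in\delta_f^\infty(\bar\beta)$ and sends all states of $\beta_j$ to the $j$-th child. If $q$ is inductive, the $\beta_j$ must consist of inductive states. An infinite branch is accepting if it never enters an inductive state. This is a weak acceptance condition.

We claim that $\mathcal B$ accepts $t$ from $q$ if and only if $q\in\tau^\infty(t)$. Lemma 5.2(1), applied to the union of all runs on $H$, gives an accepting computation for each such $q$. Conversely, in an accepting computation each inductive pair heads a finite subtree, by König's lemma. It therefore holds in $\tau^\infty$, by induction using (1). Lemma 5.1 now applies to the set of all pairs in the computation.

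Intersecting copies of $\mathcal B$ and its dual gives, for each $\alpha\subseteq Q$, a weak alternating automaton with $O(|Q|)$ states for the terms with $\tau^\infty(t)=\alpha$. It has an equivalent nondeterministic Büchi automaton with $2^{O(|Q|)}$ states (Muller et al. 1992), whose transitions we can list in exponential time.

Emptiness of a Büchi tree automaton can be tested in polynomial time, yielding a rational member of polynomial size when there is one (Vardi and Wolper 1986; Thomas 1997). For a second member, intersect with the automaton for the terms different from the first. Close the resulting terms under subterms, and evaluate $\mathcal B$ on this finite graph. ∎

**The hardest inputs.** The next theorem is the core of the decision procedure.

**Theorem 5.5** (Test set). *Let $\approx$ be a congruence of finite index that refines equality of $\tau^\infty$, and let $B$ be a base for it. For every rational atom $p(\bar t)$ there are $t'_j\in\mathit{Fin}(B)$ with $t'_j\approx t_j$ and*
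$$\tau(p(\bar t'))\subseteq\tau(p(\bar t)).$$

*Proof.* We begin with two facts.

(a) *No member of $\mathit{Fin}(B)\setminus B$ is cyclic.* A cyclic term $u$ has an infinite path along which every subterm contains $u$. If $u\in\mathit{Fin}(B)$, this path meets $B$. Since $B$ is closed under subterms, $u\in B$.

(b) *Every term $u\notin\mathit{Fin}(B)$ is equivalent to a member of $\mathit{Fin}(B)\setminus B$.* A term outside $\mathit{Fin}(B)$ has a child outside it, so $u$ has an infinite path of such subterms. Two of them are equivalent. Thus $u=C[D[s]]$, where $C$ and $D$ are one-hole contexts, $D$ is nonempty, $D[s]\approx s$, and $s\notin B$. In particular, the class of $s$ is not a singleton.

Replace the side arguments along the paths to the holes by equivalent members of $B$, obtaining $C'$ and $D'$. All positive powers of $D'$ have the same unique fixed point, namely $D'[D'[\cdots]]$. Choose $s'\in B$ equivalent to $s$ and different from this fixed point. The terms $C'[(D')^k[s']]$ are pairwise different, belong to $\mathit{Fin}(B)$, and are equivalent to $u$. One of them lies outside the finite set $B$. This proves (b).

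Let $T$ be the finite set of subterms of $t_1,\dots,t_n$. For $u\in T$ and $k\ge0$, we define a set of states $\alpha_k(u)$ and a term $u^{(k)}$. If $u\in\mathit{Fin}(B)$, put $\alpha_k(u)=\tau(u)$ and $u^{(k)}=u$. Otherwise write $u=f(\bar s)$, choose $u^{(0)}$ by (b), and put
$$\alpha_0(u)=\tau^\infty(u),\qquad \alpha_{k+1}(u)=\delta_f(\alpha_k(\bar s)),\qquad u^{(k+1)}=f(\bar s^{(k)}).$$

By (1), $\alpha_1(u)\subseteq\alpha_0(u)$. By monotonicity the sequence decreases, so $\alpha_{l+1}=\alpha_l$ for some $l$. The inductive states of $\alpha_l(u)$ lie in $\tau^\infty(u)$, hence in $\tau(u)$. Lemma 5.1 therefore applies to $\alpha_l$ and gives
$$\delta_p(\alpha_l(\bar t))\subseteq\tau(p(\bar t)).\tag{3}$$

By induction on $k$, we have $u^{(k)}\approx u$ and $u^{(k)}\in\mathit{Fin}(B)$. Also, $u^{(k)}\notin B$ whenever $u\notin\mathit{Fin}(B)$. For the inductive step, some child $s_j$ of $u$ is outside $\mathit{Fin}(B)$, so $u^{(k+1)}$ has a child $s_j^{(k)}$ outside $B$.

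Next we show $\tau(u^{(k)})\subseteq\alpha_k(u)$. This is immediate for $u\in\mathit{Fin}(B)$, and for $k=0$ it follows from $\tau\subseteq\tau^\infty$. In the remaining case $u^{(k+1)}$ is not cyclic, by (a). Hence (2) and the induction hypothesis give
$$\tau(u^{(k+1)})=\delta_f(\tau(\bar s^{(k)}))\subseteq\delta_f(\alpha_k(\bar s))=\alpha_{k+1}(u).$$

Take $t'_j=t_j^{(l)}$. Atoms are not cyclic, so (2) gives $\tau(p(\bar t'))\subseteq\delta_p(\alpha_l(\bar t))$. Now apply (3). ∎

We can now prove the four main theorems.

*Proof of Theorem 5.1.* Compute a base $B$ by Lemma 5.3. It has exponential size, so Proposition 3.2 gives $\tau$ on $B$ in exponential time. By Proposition 3.1, equation (1) and Theorem 5.5, if resolution misses a rational atom, it misses one with the same predicate and with arguments in $\mathit{Fin}(B)$.

The *profile* of $t\in\mathit{Fin}(B)$ records $\tau(t)$, $\tau^\infty(t)$ and, if $t\in B$, the term $t$ itself. The profiles of $t_1,\dots,t_n$ determine that of $f(\bar t)$. Indeed, they tell us whether $f(\bar t)$ is a member of $B$, and which one. If it is not, then it is not cyclic, by fact (a) above, and (1) and (2) apply.

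There are exponentially many profiles. Starting from those of $B$ and closing under the function symbols, we obtain in exponential time all that occur, with a shared term graph of witnesses. Resolution is incomplete on $\Pi$ exactly when, for some $p\in\Pi$ and some tuple of these profiles,
$$\mathit{co}\in\delta_p^\infty(\tau^\infty(\bar t))\setminus\delta_p(\tau(\bar t)).$$

For hardness, recall that deciding whether given automata on finite trees accept a common tree is EXPTIME-hard (Frühwirth et al. 1991; Seidl 1994). Write their transitions as clauses $q(f(X_1,\dots,X_n))\leftarrow q_1(X_1),\dots,q_n(X_n)$, without coclauses. On these predicates both semantics give the accepted finite trees. Let $a_1,\dots,a_k$ be the initial states. Add fresh symbols $z,s$, and
$$r(X)\leftarrow r(s(X)),\ a_1(Y),\dots,a_k(Y)\qquad\qquad r(X)\Leftarrow$$
If there is no common tree, $r$ is empty and resolution is complete. Otherwise $r(z)\in\mathit{FlexCo}\setminus\mathit{FlexReg}$. ∎

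*Proof of Theorem 5.2.* Take the automaton for $L$ to be nondeterministic. Let $t\approx t'$ if the two terms have the same $\tau^\infty$ and are accepted from the same states of this automaton. This is a congruence of finite index with effectively regular classes. A nonempty regular tree language has a computable rational member (Thomas 1997), so a base $B$ can be computed.

By Theorem 5.5 it suffices to check atoms with arguments in $\mathit{Fin}(B)$. Add to each profile the set of states from which the term is accepted, and proceed as above. ∎

*Proof of Theorem 5.3.* Use the automaton $\mathcal B$ from Lemma 5.3, with a fresh unary predicate for each state. For a transition from $q$ at a function symbol $f$ that chooses $\bar\beta$, write a clause with head $q(f(X_1,\dots,X_n))$ and body $\{q'(X_j)\mid j\le n,\ q'\in\beta_j\}$. For a transition from $\mathit{co}$ at a predicate symbol $p$, use the head $p(X_1,\dots,X_n)$ and a body of the same form. Give unrestricted cofacts to all predicates except the inductive states.

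The true atoms now correspond to acceptance by $\mathcal B$, so the original predicates keep their meaning. A true rational atom, together with the true state atoms on its subterms, forms a finite comodel. ∎

*Proof of Theorem 5.4.* It is undecidable whether a finite set of tiles admits a doubly periodic tiling of the plane (Gurevich and Koryakov 1972). Take the tiles as constants, together with $z$, a unary $s$ and a ternary $c$. Give every predicate an unrestricted cofact, and use the clauses
$$
\begin{array}{l}
\mathit{cell}(X)\leftarrow \mathit{ok}(X),\ \mathit{cell}(c(D_0,\,c(D_1,U,X),\,c(D_2,X,V)))\\
\mathit{ok}(c(d,Y,Z))\leftarrow \mathit{is}_{d'}(Y),\ \mathit{is}_{d''}(Z),\ \mathit{cell}(Y),\ \mathit{cell}(Z)\\
\mathit{is}_d(c(d,Y,Z))\leftarrow\\
\mathit{goal}\leftarrow \mathit{cell}(X)\qquad \mathit{goal}\leftarrow r(z)\qquad r(X)\leftarrow r(s(X)).
\end{array}
$$
The second clause is included whenever $d'$ fits to the right of $d$ and $d''$ fits above $d$. Only the first clause has a cycle. The atom $\mathit{goal}$ is true through $r(z)$, and it lies in $\mathit{FlexReg}$ exactly when some $\mathit{cell}$ atom does.

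Let $C\neq\emptyset$ be the set of arguments of $\mathit{cell}$ in a finite comodel. Taking the second and third arguments of $c$ gives maps $\mathit{right},\mathit{up}:C\to C$ that respect the tiles. The first clause gives a map $e:C\to C$ with
$$\mathit{up}\circ\mathit{right}\circ e=\mathit{right}\circ\mathit{up}\circ e=\mathrm{id}.$$
Since $C$ is finite, $e$ is a bijection. So $\mathit{right}$ and $\mathit{up}$ are commuting permutations, and they define a doubly periodic tiling. Conversely, the positions of such a tiling unfold to finitely many terms, which give a finite comodel. Hence resolution is complete on $\{\mathit{goal}\}$ if and only if the tiling exists. ∎

## 6 Related work and conclusion

For tree-shaped programs over a finite signature, we have shown how to detect the gap between the declarative and the operational semantics, how to exhibit an atom in it, and how to remove it.

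Simon et al. (2006) introduced coSLD resolution. Ancona and Dovier (2015) showed that no procedure is complete for the coinductive semantics of all programs. Dagnino et al. (2020) extended resolution to coclauses and characterized it by finite comodels, using the theory of Dagnino (2021). That characterization is our starting point. Our question concerns the individual program, for which the two semantics may or may not agree on rational atoms. Basold et al. (2019) take another route, strengthening the proof system to reach irregular proofs.

Frühwirth et al. (1991) related programs with unary predicates to two-way tree automata, and Charatonik et al. (1998) treated nested least and greatest fixed points of Horn programs. Proposition 3.1, Lemma 5.3 and Theorem 5.3 follow this tradition. It does not account for finite comodels, as the example of periodic streams shows. Counting members of automaton classes in order to avoid unwanted equalities is familiar from automata with constraints (Bogaert and Tison 1992). In Theorem 5.5, the equalities to avoid are between a term and its own subterms.

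The obstructions to finiteness in our examples have counterparts in finite model theory. Cosmadakis et al. (1990) exploit the fact that an injective self-map of a finite set is onto. Calvanese (1996) and Lutz et al. (2005) decide finite satisfiability by linear constraints on the numbers of elements of each type. Bojańczyk (2002) handles well-foundedness on finite graphs, without counting.

Proposition 3.2(2) needs both counting and well-foundedness, which leads to linear equations indexed by tuples of ordered numbers. Hofman and Lasota (2018) treat one ordered number per index, and Ghosh et al. (2023) treat tuples of unordered data. Since neither covers our case, the Appendix proves the auxiliary result we need. It uses a theorem of Pestov (1998). One step is a form of the domination lemma of Bojańczyk et al. (2019), and the signed average was suggested by the measures of Harman and Snowden (2022).

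We leave open whether operational equivalence of two tree-shaped programs is decidable. Theorem 5.5 preserves failure of resolution, whereas a witness to inequivalence must also preserve success in the other program. It would also be useful to admit some cycles in clauses, for instance those arising from comparisons between list elements.

## Appendix A. Proofs

### From programs to automata

*Proof of Proposition 3.1.* Root each component of each clause graph at an atom, choosing the head for its own component. There are two modes: $\mathit{co}$ uses the clauses of $P$, and $\mathit{ind}$ uses those of $P\cup P_{co}$. For each mode $M$ there is a state $M$, and a state $(v,M)$ for each vertex $v$ of each of its clauses. The states of mode $\mathit{ind}$ are inductive.

The state $M$ has one alternative per clause. It requires $(\mathit{here},(v,M))$ for the head $v$, and also $(\mathit{here},\mathit{ind})$ if $M=\mathit{co}$.

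The state $(v,M)$ has a single alternative. It tests the symbol of $v$, unless $v$ is a variable, and has these requirements:

- for each successor $w$ of $v$ in the rooted forest, $(\mathit{down}_i,(w,M))$ if $w$ is the $i$-th argument of $v$, and $(\mathit{up}_i,(w,M))$ if $v$ is the $i$-th argument of $w$;
- $(\mathit{here},M)$ if $v$ is a body atom;
- $(\mathit{any},(w,M))$ for the root $w$ of each other component, if $v$ is the head.

Suppose $(A,M)$ belongs to a run on $H$. Following the requirements assigns a value to each vertex of a clause. Since the graph is a forest, each vertex is assigned once and every edge is respected. We obtain a ground instance with head $A$ whose body atoms carry $M$, with smaller rank if $M=\mathit{ind}$. So atoms carrying $\mathit{ind}$ are in $\mathit{Ind}$. Those carrying $\mathit{co}$ form a comodel inside $\mathit{Ind}$, which is finite if the run is.

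Conversely, given a comodel inside $\mathit{Ind}$, choose for each of its atoms a supporting instance of mode $\mathit{co}$ and a finite proof of mode $\mathit{ind}$. For each instance used, put $M$ on its head and $(v,M)$ on the value of each vertex $v$. This is a run, and it is finite if the comodel is. ∎

### Linear equations with ordered indices

An *index* is a tag from a finite set together with a tuple of rationals, whose length depends on the tag. A *vector* is a finite real combination of indices. Let $\mathit{num}(w)$ be the set of rationals in the indices with nonzero coefficient in $w$.

For finite $S\subset\mathbb Q$, let $G_S$ be the group of increasing bijections of $\mathbb Q$ that fix $S$ pointwise. It acts on indices and vectors. The *gaps* of $S$ are the maximal intervals of $\mathbb Q\setminus S$.

A *system over $S$* is a finite union $U$ of $G_S$-orbits of integer vectors. Its *width* is the maximum of $|\mathit{num}(u)\setminus S|$ over $u\in U$. A vector $u\in U$ is *cancellable* if it occurs in a finite multiset of members of $U$ with sum zero. Since the vectors are integral, this is equivalent to $-u$ being a nonnegative real combination of members of $U$.

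**Lemma A.1.** *Given representatives of total size $N$ for a system over $\emptyset$ of width $K\ge1$, its cancellable orbits can be computed in time $(NK^K)^{O(K)}$.*

The algorithm uses two tests for non-cancellability.

*The first test.* Let $\widehat w$ be obtained from $w$ by identifying indices in the same $G_S$-orbit. The set $\widehat U$ is finite. If $\widehat u$ is not cancellable in $\widehat U$, then $u$ is not cancellable. This is checked by ordinary linear programming.

*The second test.* Fix a gap $I$ of $S$, ordered by $\prec$, which is either $<$ or $>$. Add a least element $\bot$. A *height function* is a $G_S$-equivariant map $h:U\to I\cup\{\bot\}$ with $h(u)\in\mathit{num}(u)\cup\{\bot\}$. For $a\in I$, let $\pi_a w$ be the part of $w$ on indices containing $a$, and put
$$U_h=\{\pi_a u\mid u\in U,\ h(u)\preceq a\}.$$
This is a system over $S\cup\{a\}$, and its width is smaller if that of $U$ is positive. Call $h$ *blocking* if no $\pi_a u$ with $h(u)=a$ is cancellable in $U_h$. This does not depend on $a$.

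If $h$ is blocking and $h(u)\ne\bot$, then $u$ is not cancellable. Otherwise take a zero sum containing $u$, let $a$ be the greatest height in it, and apply $\pi_a$ to get a contradiction.

To show that these tests suffice, we need a signed average.

**Lemma A.2.** *If $\widehat w=0$, there are finitely many $g_i\in G_S$ and integers $c_i$ with $\sum c_i=1$ and $\sum c_i\,g_iw=0$.*

*Proof.* For each open interval $I$, we define an integer combination $\mu_n^I$ of increasing $n$-tuples from $I$. Fix $o\in I$, and write $L_i$ and $R_i$ for $\mu_i$ of the parts of $I$ to the left and right of $o$. Let $\mu_0^I$ be the empty tuple. With juxtaposition denoting concatenation, put
$$\mu_n^I=\sum_{i=0}^{n-1}L_i\,o\,R_{n-1-i}-\sum_{i=1}^{n-1}L_i\,R_{n-i}.$$

Deleting the $p$-th coordinate turns $\mu_n^I$ into $\mu_{n-1}^I$. This is clear for $n=1$. For $n\ge2$, by induction, each of the two sums becomes the corresponding sum for $n-1$ plus the term $L_{p-1}R_{n-p}$, and the two extra terms cancel. Hence the coefficients of $\mu_n^I$ sum to $1$, and its projection to any $k$ coordinates is $\mu_k^I$.

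Independently in each gap $I$ of $S$, move the $n$ points of $\mathit{num}(w)\cap I$ according to $\mu_n^I$, extending each choice to an element of $G_S$. The resulting combination sends each index of $w$ to a vector that depends only on the orbit of that index. Since $\widehat w=0$, it sends $w$ to zero. ∎

**Lemma A.3.** *If some member of $U$ is not cancellable, one of the two tests rejects some member of $U$.*

*Proof.* Let $W$ be the span of $U$, let $C$ be the cone generated by $U$, and let $W_0=C\cap-C$. By hypothesis $W_0\ne W$. By Zorn's lemma, the order that $C$ induces on $W/W_0$ extends to a linear order compatible with the vector space operations. These extensions form a compact space, on which $G_S$ acts continuously.

Pestov (1998) proved that every continuous action of $\mathrm{Aut}(\mathbb Q,<)$ on a nonempty compact Hausdorff space has a fixed point. Here the group has the topology generated by the stabilizers of finite sets. The property passes to $G_S$, which is a finite power of this group. We thus get a $G_S$-invariant total preorder $\le$ on $W$ in which all members of $U$ are nonnegative and some are positive.

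A subspace $Z$ is *convex* if $0\le w\le z\in Z$ implies $w\in Z$. The convex subspaces form a chain. Since $U$ has finitely many orbits, the orbit of some $u_0\in U$ generates $W$ as a convex subspace, and $u_0>0$. For finite $T\subset\mathbb Q\setminus S$, let $Z(T)$ be the convex subspace generated by $G_{S\cup T}\,u_0$. Thus $Z(\emptyset)=W$.

*Case 1: $Z(\mathit{num}(u_0)\setminus S)=W$.* Then every vector lies between two multiples of $u_0$. The map $\varphi(w)=\inf\{r\mid w\le ru_0\}$ is the unique monotone linear functional with $\varphi(u_0)=1$. Hence $\varphi\circ g=\chi(g)\varphi$ for a homomorphism $\chi$ from $G_S$ to the positive reals.

The value $\chi(g)=\varphi(gu_0)$ depends only on the position of $g(\mathit{num}(u_0))$ relative to $S\cup\mathit{num}(u_0)$. So $\chi$ has finite image and is trivial, and $\varphi$ is invariant.

If the first test rejected nothing, some positive combination $w$ of representatives of all orbits would have $\widehat w=0$. Lemma A.2 would give $\varphi(w)=0$. But $\varphi$ is nonnegative on $U$ and equals $1$ on the orbit of $u_0$, a contradiction.

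*Case 2: otherwise.* Choose a minimal $T\subseteq\mathit{num}(u_0)\setminus S$ with $Z(T)\ne W$. It is nonempty. For $T'=gT$ with $g\in G_S$, put $Z[T']=gZ(T)$, which is well defined. We show that $|T|=1$.

Move one point $t\in T$ within its gap of $S\cup(T\setminus\{t\})$. By minimality of $T$, the resulting subspaces have union $W$, so they are not all equal. Any two increasing pairs of positions are conjugate, so the subspaces grow strictly in one direction. Let $J_t$ be the half-open interval that starts at $t$ and runs in that direction to the end of the gap. For $T'$ in the orbit of $T$ we have
$$T'\cap J_t=\emptyset\ \Longrightarrow\ Z[T']\subsetneq Z[T].\tag{4}$$
Indeed, moving $t$ far enough along $J_t$ gives a subspace that properly contains $Z[T']$. An element of $G_S$ fixing $T'$ and $T\setminus\{t\}$ then moves it back.

Suppose that $t,t'\in T$ are different. Construct $T'$ as follows.

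- If $J_t$ and $J_{t'}$ are disjoint, move $t$ slightly out of $J_t$ and move $t'$ slightly along $J_{t'}$.
- Otherwise, up to exchanging names, $J_t=[t,t')$ and $J_{t'}=(t,t']$. Move both points to just above $t'$.

In either case $T'$ misses $J_t$, and $T$ misses the interval defined in the same way for $T'$ and the new position of $t'$. Applying (4) in both directions gives a contradiction.

So $T$ is a single point in some gap $I$ of $S$. The proper convex subspaces $Z[\{a\}]$, for $a\in I$, have union $W$ and increase along one of the two orders $\prec$ of $I$.

For $w\in W$, the set $\{a\in I\mid w\in Z[\{a\}]\}$ is a nonempty final segment, invariant under $G_{S\cup\mathit{num}(w)}$. If it is all of $I$, put $h(w)=\bot$. Otherwise its infimum lies in $\mathit{num}(w)\cap I$, and we call it $h(w)$. This gives a height function on $U$. It is not constantly $\bot$, since $U$ spans $W$.

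To see that it is blocking, suppose $\sum_i\pi_au_i=0$, with all $h(u_i)\preceq a$ and $h(u_1)=a$. Put $w=\sum_iu_i$. Closure under sums gives $h(w)\preceq a$. Since $0\le u_1\le w$, convexity gives $h(w)\succeq a$. Hence $a\in\mathit{num}(w)$, contradicting $\pi_aw=0$. So the second test rejects some member. ∎

*Proof of Lemma A.1.* Repeatedly delete the orbits rejected by either test. This does not affect cancellability of the others, and by Lemma A.3 exactly the cancellable orbits remain. At width zero only the first test is needed.

For each gap and order, the greatest blocking function is computed as follows. Start with the greatest height function $h$, and recursively find the cancellable members of $U_h$. If some $\pi_au$ with $h(u)=a$ is cancellable, lower $h$ on the orbit of $u$ to the next possible value, and repeat. The process ends with a blocking function.

Every blocking $h^*$ stays below $h$ throughout. Indeed, $h^*\preceq h$ implies $U_h\subseteq U_{h^*}$, so $h^*(u)\ne a$ whenever $h(u)$ is lowered from $a$.

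The recursion has depth at most $K$, and each level multiplies the number of nonzero orbits by at most $K$. The local work and the number of recursive calls of each call are therefore polynomial in $NK^K$. ∎

### Computing the states of a term

*Proof of Proposition 3.2.* (1) Satisfiability for the modal μ-calculus with converse and counting modalities is in EXPTIME (Bonatti et al. 2008). We describe runs by a formula of polynomial size.

Use a proposition for each symbol and state, a relation for each $\mathit{down}_i$ with converse $\mathit{up}_i$, and an unconstrained relation $\mathit{any}$. Represent a pair $(x,q)$ by an extra dummy node, marked $q$ and linked to $x$ by a relation $\mathit{at}$. Reading $\langle\mathit{here}\rangle$ as the identity, put
$$\mathit{Step}(Z)=\bigvee_q\Big(q\wedge\langle \mathit{at}\rangle\bigvee_{\text{alternatives of }q}\big(\mathit{test}\wedge\bigwedge_{(d,q')}\langle d\rangle\langle \mathit{at}^{-1}\rangle(q'\wedge Z)\big)\Big).$$

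A greatest fixed point imposes the following on every element reachable through the relations and their converses.

- It has exactly one symbol and the children required of a term graph.
- It has at most one state and at most one $\mathit{at}$-successor.
- If it has a state, it satisfies $\mathit{Step}(\mathit{true})$, and also $\mu Z.\mathit{Step}(Z)$ if that state is inductive.

The conjunction of this formula with $f\wedge\bigwedge_j\langle\mathit{down}_j\rangle h_j\wedge\langle\mathit{at}^{-1}\rangle q$ is satisfiable exactly when $q\in\tau^\infty(f(h_1,\dots,h_n))$.

(2) A finite run on $H$ can be placed on a finite graph without changing the value of $t$. Keep $t$, its subterms and the nodes carrying states, and redirect all edges leaving this set to a dummy node whose children are itself. In a finite run we may use rational ranks, since only their order matters.

A *label* consists of a symbol, a set of states, a rational rank for each inductive state in the set, and an optional *mark*, which is $t$ or one of its subterms. A *star* consists of:

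- a central label $\lambda$;
- for each argument position $i$, a child label $\lambda_i$ with a function symbol, flagged *bound* or *free*;
- a list of at most $m$ *parents* $(\lambda',i)$;
- a list of at most $m$ *remote* labels, for the direction $\mathit{any}$.

We require every state of $\lambda$ to be supported by these data, with smaller ranks if it is inductive. If $\lambda$ has mark $f(\bar s)$, its symbol must be $f$ and each $\lambda_i$ must have mark $s_i$. Free children and remote labels are called the *needs* of the star.

A star gives the vectors
$$\sum_{i\text{ bound}}[\lambda,i,\lambda_i]\;-\sum_{\text{parents }(\lambda',i)}[\lambda',i,\lambda]\;+\sum_{\text{needs }\kappa}[\kappa,r_\kappa]\;-\;\varepsilon\,[\lambda,r],$$
where brackets denote indices, $\varepsilon\in\{0,1\}$, and $r_\kappa,r$ are arbitrary rationals. Add the *merging* vectors $[\kappa,r'']-[\kappa,r]-[\kappa,r']$, for all labels $\kappa$ and all $r,r'<r''$.

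These vectors form a system over $\emptyset$ of width $\mathrm{poly}(m)$, with $(2^ms)^{\mathrm{poly}(m)}$ orbits. By Lemma A.1, it remains to show that $q\in\tau(t)$ if and only if some star whose centre contains $q$ and has mark $t$ gives a cancellable vector.

Given a run on a finite graph as above, mark $t$ and its subterms by themselves. At each node, choose witnesses for the requirements. List each incoming edge chosen in this way once as a parent, and flag exactly these edges as bound at their sources. The first two sums then cancel over the graph. If a label $\kappa$ is needed $k\ge1$ times, combine the needs by $k-1$ merging vectors, and absorb the result by setting $\varepsilon=1$ at one node labelled $\kappa$. The total is zero.

Conversely, take a multiset of these vectors with sum zero, and make one node for each star in it. Bound children can be matched bijectively with listed parents having the same index. This defines the bound edges and makes every listed parent an actual parent.

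If $\kappa$ is needed, take the greatest $r$ such that $[\kappa,r]$ appears with a plus sign in one of the defining expressions. It also appears with a minus sign. That occurrence is not in a merging vector, by maximality of $r$. Hence some node has label $\kappa$, and we use it for the free child or remote witness.

Every pair is now supported, with decreasing ranks on inductive pairs, so we have a finite run. The marks agree with symbols and children, so the node marked $t$ has value $t$. ∎
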